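# QP-Tree: Instance-Optimal Mean Squared Error for Range Queries under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Range query methods under local differential privacy (LDP) reshape their trees and grids to suit the data, but it has not been known how much accuracy a given distribution allows. We measure this by the local minimax risk: the mean squared error of the best interactive protocol that is told the probability of every value to within 50%. We determine this risk and attain it with two-round protocols that are told nothing about the distribution. All bounds hold for i.i.d. users, up to a constant factor and an additive term of the order of the error of one counting query.

In one dimension, the result covers every distribution, weighted workload of ranges, domain size, number of users and privacy budget, with an absolute constant. In any fixed dimension, it covers every joint distribution, for a standard workload of random boxes and $\epsilon\le1$. In both cases the risk is an explicit function of the dyadic cells whose mass exceeds the noise level. For $\epsilon\le 1$, we also show that one round cannot give such a guarantee.

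## 1 Introduction

Under LDP, a collector estimates the frequencies of ranges from reports that users randomize themselves. The usual tools are hierarchical trees [7] and grids [24]. Fine partitions accumulate noise, while coarse partitions miss how the data lies inside a cell.

Wang, Ye, Hu and Meng [21] argue that this trade-off should depend on the shape of the distribution and not on the domain size. Their PriPL-Tree spends some users on a piecewise linear fit. It then builds an unbalanced tree and distributes the other users along its paths. For several attributes, it derives grids from the marginals. Its experiments are favorable, but the underlying question is left open: *for a given distribution, what error is achievable, and can a protocol achieve it without knowing the distribution?*

Worst-case bounds do not answer this question. Neither does optimality up to logarithmic factors, because in fixed dimension all range queries together cost only polylogarithmically more than one query. We therefore aim for constant factors. Our contributions are:

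- **Every distribution and every workload in one dimension.** The two-round Quantile Pruned Tree (QP-Tree) has error $O(R(P)+\Delta)$ at every distribution $P$, for every known workload and every $\epsilon>0$. Here $R(P)$ is the local minimax risk over fully interactive protocols, and $\Delta$ is the order of the squared error of one counting query. We also give a formula for $R(P)+\Delta$ up to constants (Theorem 3.1).
- **Every joint distribution in fixed dimension.** For random boxes on $m$ attributes and $\epsilon\le1$, we prove the same guarantee and a corresponding formula, with constants depending only on $m$ (Theorem 4.1). We assume neither independence nor smoothness.
- **Necessity of the second round.** For random ranges on a large domain and $\epsilon\le1$, every one-round protocol with $N$ users loses a factor $\Omega(\log\log(N\epsilon^2))$ at some distribution (Theorem 5.1).

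Section 2 defines the problem. Sections 3 and 4 present the protocols, and Section 5 evaluates the bounds. Section 6 covers related work, and Section 7 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Local Differential Privacy

There are $N$ users, whose values $x_i$ are drawn independently from a distribution $P$ on a finite domain. A protocol may question users adaptively and repeatedly. Each message depends only on its sender's value, the sender's coins and the public history. The transcript, including the collector's coins, therefore has a density of the form $\prod_i q_i(z,x_i)$. The protocol is $\epsilon$-LDP if $q_i(z,x)\le e^\epsilon q_i(z,x')$ for all $i,z,x,x'$. Put

$$\sigma^2=\frac{4e^\epsilon}{N(e^\epsilon-1)^2},\qquad \Delta=\sigma^2+\frac1N .$$

For $\epsilon\le1$, both are of order $1/(N\epsilon^2)$.

**Optimized unary encoding (OUE)** [23]. A user receives a list of disjoint sets and sends one independent bit for each. The bit for $v$ is 1 with probability $1/2$ if the user's value is in $v$, and with probability $1/(e^\epsilon+1)$ otherwise. This is $\epsilon$-LDP. After an affine correction, direct calculation shows that:

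- the report for $v$ has mean $P(v)$ and variance at most $N\sigma^2+2P(v)$;
- it lies in an interval of length $2\sqrt{1+N\sigma^2}$;
- a user's reports for different sets have nonpositive covariance.

### 2.2 Problem Definition

A *workload* is a public probability distribution $\mu$ on ranges. We identify a signed measure $Q$ with the function $I\mapsto Q(I)$ in $L^2(\mu)$. A protocol $\mathcal A$ with answers $\hat P(I)$ has error

$$\mathrm{MSE}(\mathcal A,P)=\mathbb E\,\|\hat P-P\|_{L^2(\mu)}^2 .$$

Empirical frequencies differ from $P$ by at most $1/N$ in mean square, so targeting them instead changes none of our conclusions.

No protocol can compete at every $P$ with the protocol that simply outputs $P$. Following [12], we ask the competitor to work on a multiplicative neighborhood. For $0<\eta\le1/2$, define

$$R_\eta(P)=\inf_{\mathcal A}\ \sup_{(1-\eta)P\le Q\le(1+\eta)P}\mathrm{MSE}(\mathcal A,Q),\qquad R(P)=R_{1/2}(P).$$

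The infimum is over all $\epsilon$-LDP protocols with $N$ users, and these may depend on $P$. The supremum is over distributions $Q$. Some additive term must accompany $R(P)$ in any guarantee, since $R$ vanishes at point masses.

The symbols $\lesssim$ and $\asymp$ hide absolute constants, or constants depending only on $m$ when there are $m$ attributes. We write $|v|$ for length or volume. For an operator $T$, the singular values are $\varsigma_1(T)\ge\varsigma_2(T)\ge\cdots$, and $\|T\|_1$ is their sum.

### 2.3 Existing Methods

For $\epsilon\le1$, a balanced tree on $d$ values has error $O(\sigma^2\log^2d)$ [7]. AHEAD [8] stops splitting nodes of low frequency. PrivNUD [22] and PriPL-Tree [21] allocate users along paths. These adaptive methods come without matching lower bounds.

The closest sharp result is due to Liu, Chang and Hu [16]. For uniformly weighted prefixes in one dimension and $\epsilon\le1$, they show that the minimax error over smooth densities bounded away from zero is $\Theta(\sigma^2\log^2(1/\sigma))$, even with interaction. This is a worst-case rate for one workload.

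### 2.4 Observations and Challenges

Suppose node $v$ is used by a fraction $w_v$ of the queries and receives a fraction $\alpha_v$ of the users. The privacy noise is then proportional to $\sum_vw_v/\alpha_v$, which is the objective used in [21]. Two challenges remain. We must show that the optimum of this objective, on a suitable tree, lower-bounds *all* protocols. We must also learn that tree without paying the logarithmic factor of a union bound.

## 3 Quantile Pruned Tree

### 3.1 Design Rationale

The workload determines where the tree splits, and the data determines where it stops.

Let the domain be $\{1,\dots,d\}$, with ranges $(l,r]$ for $0\le l<r\le d$. Let $\omega(t)$ be half the $\mu$-probability that $t$ is an endpoint, and put $z_x=\sum_{t<x}\omega(t)$. Place value $x$ at the point $z_x\in[0,1]$.

Replace a query $I=(l,r]$ by $\tilde I=[\xi,\xi')$, where $\xi$ is uniform in $(z_l,z_{l+1})$ and $\xi'$ is uniform in $(z_r,z_{r+1})$. Then $x\in I$ exactly when $z_x\in\tilde I$. For $I\sim\mu$, the expected number of endpoints of $\tilde I$ in a set $A$ is $2|A|$.

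*Nodes* are the half-open dyadic subintervals of $[0,1)$, and $P(v)$ is the mass placed in $v$. A node is *canonical* for $I$ if it is a maximal node contained in $\tilde I$. Let $w_v$ be the probability that $v$ is canonical. This requires an endpoint in the sibling of $v$, so

$$w_v\le2|v|,\qquad w_{\rm root}=0 .$$

For a set $\mathcal T$ of nodes, define

$$\Gamma(\mathcal T)=\sup_\nu\sum_{v\in\mathcal T}\sqrt{w_v\,\nu(v)},$$

where $\nu$ ranges over probability measures on $[0,1)$. The complexity of $P$ at level $\tau$ is

$$\Gamma_\tau(P)=1+\Gamma(\mathcal H_\tau),\qquad \mathcal H_\tau=\{v:P(v)\ge\tau\}.$$

For a finite rooted tree $\mathcal T$, induction and Cauchy–Schwarz give $\Gamma(\mathcal T)=c_{\rm root}$, where

$$c_v=\sqrt{w_v}+\Big(\sum_{u\text{ child of }v}c_u^2\Big)^{1/2}. \tag{1}$$

The recursion also gives an allocation. Start with share 1 at the root. A node receiving share $\beta$ keeps $\alpha_v=\beta\sqrt{w_v}/c_v$ and passes $\beta-\alpha_v$ to each child, with $0/0=0$. By induction its subtree contributes $c_v^2/\beta$ to the objective. The shares on each path thus sum to at most 1, and

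$$\sum_{v\in\mathcal T}w_v/\alpha_v=\Gamma(\mathcal T)^2. \tag{2}$$

### 3.2 Workflow of QP-Tree

If $\sigma<1/N$, first lower $\epsilon$ until $\sigma=1/N$. If $\Delta>1/64$, answer 0 to every query. Otherwise use the nodes of depth at most $L=\lceil\log_2(1/\Delta)\rceil$.

**Phase 0: Checkpoints.** This phase uses no data. Put

$$\rho_v=\sqrt{w_v/(2|v|)}\le1,\qquad h(v)=1+\sum_{u\supseteq v}\rho_u .$$

The *rank* of $v$ is $\lfloor\log_2h(v)\rfloor$. It grows by at most one from parent to child. A *checkpoint* is the root or a node whose rank exceeds its parent's. Checkpoints of equal rank are disjoint. The *block* of a rank-$k$ checkpoint $u$ consists of the nodes whose parent lies in $u$ and has rank $k$.

**Phase 1: Pruning.** For each rank $k\ge1$, a separate group of $\lfloor N/(2k(k+1))\rfloor$ users runs OUE on all checkpoints of that rank. Since $N\ge64$ and $k\le\log_2(L+1)$, the group has at least $N/(8k^2)$ users.

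The root is *open*. Any other checkpoint, of rank $k$, is open if the preceding checkpoint on its path is open and its own estimate exceeds $2^{k+1}\sigma$. Let $\hat{\mathcal T}$ consist of the root and the blocks of the open checkpoints.

**Phase 2: Estimation.** Compute $\alpha$ for $\hat{\mathcal T}$ from (1). Order the unused users. Each non-root node $v$ takes the first

$$n_v=\big\lceil N(\alpha_v+\sqrt{|v|})/16\big\rceil$$

of them that its ancestors have not taken. A path needs at most $N/4+L\le N/2$ users, so enough are available. The nodes assigned to any one user are disjoint, and the user runs OUE on them.

**Response to a query.** Draw $\tilde I$ and add the estimates of its canonical nodes that belong to $\hat{\mathcal T}$.

### 3.3 Privacy and Performance Analysis

Each user sends at most one OUE report, so the protocol is $\epsilon$-LDP. It uses two rounds. Whatever $d$ is, the tree has at most $4N$ nodes and a query reads at most $2L$ of them.

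**Theorem 3.1.** *For every $d$, every workload $\mu$ of ranges, every $N$, every $\epsilon>0$, every distribution $P$ and every $\eta\in(0,1/2]$:*

*(a)* $\mathrm{MSE}(\text{QP-Tree},P)\lesssim\sigma^2\Gamma_\sigma(P)^2+\Delta$;

*(b)* $\sigma^2\Gamma_\sigma(P)^2\lesssim R_\eta(P)+\sigma^2\log^2(1/\eta)$.

*Moreover,*

$$\mathrm{MSE}(\text{QP-Tree},P)\ \lesssim\ R(P)+\Delta\ \asymp\ \sigma^2\Gamma_\sigma(P)^2+\Delta .$$

*All constants are absolute.*

The proof is in Appendix B. Part (b) limits what piecewise linear or learned models can add. Suppose a competitor is given a model that is correct to within 1% at every value. If it must work for all distributions consistent with that model, it gains at most a constant factor and an additive $O(\Delta)$ over QP-Tree. Larger gains require further assumptions, such as exact linearity on the pieces.

## 4 Extension with Pruned Grids for Multi-Dimensional Queries

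Let the domain be any finite subset of $[0,1)^m$, and let $\epsilon\le1$. In the *random box workload*, each attribute is treated independently. With probability $1/2$ it is unconstrained. Otherwise it must lie between two independent uniform points of $[0,1]$. Non-uniform endpoint distributions can be modeled by spacing the values unevenly.

Put $B=8m$, $\ell_0=0$ and $\ell_s=(2m+2)B^s$ for $s\ge1$. A *stage-$s$ cube* is a dyadic cube of side $2^{-\ell_s}$. There are $G_s=2^{m\ell_s}$ of them.

For $r\in\{0,1,\dots\}^m$, let *grid $r$* consist of the dyadic boxes with sides $2^{-\ell_{r_1}},\dots,2^{-\ell_{r_m}}$. Write $|r|=\sum_ir_i$ and

$$H_r(\nu)=\sum_{V\in\text{grid }r}\sqrt{|V|\,\nu(V)} .$$

Let $\Omega_0=[0,1)^m$. For $s\ge1$, let $\Omega_s$ be the union of the stage-$s$ cubes of $P$-mass at least $2\sigma$. The complexity of $P$ is

$$\Phi(P)=\sup_\nu\sum_rB^{|r|}\,H_r\big(\nu|_{\Omega_{\max r}}\big), \tag{3}$$

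where $\nu$ ranges over probability measures on $[0,1)^m$. The term $r=0$ shows that $\Phi(P)\ge1$.

### 4.1 Workflow of Multi-Dimensional Cases

If $\Delta>1/64$, answer 0. Otherwise let $S\ge1$ be the least integer with $2^{-\ell_S}\le\sigma^2$.

**Step 1: Pruning cubes.** For $1\le s\le S$, a separate group of $\lfloor N/(2s(s+1))\rfloor\ge N/(8s^2)$ users runs OUE on the stage-$s$ cubes. Set $\hat\Omega_0=[0,1)^m$. Let $\hat\Omega_s$ be the union of the stage-$s$ cubes in $\hat\Omega_{s-1}$ whose estimates exceed $G_s\sigma$.

**Step 2: Weighting boxes.** Consider the dyadic boxes $V$ with all sides at least $2^{-\ell_{S+2}}$. Let $s(V)$ be the least $s\ge0$ such that all sides are at least $2^{-\ell_{s+2}}$. Put $V^*=V\cap\hat\Omega_{s(V)}$, and discard $V$ if this set is empty. Choose $\alpha_V>0$ to minimize $\sum_V|V|/\alpha_V$ subject to $\sum_{V:x\in V^*}\alpha_V\le1$ for every $x\in[0,1)^m$.

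**Step 3: Estimation.** Each remaining user forms the vector $u=(\sqrt{\alpha_V}\,\mathbf 1\{x\in V^*\})_V$, whose norm is at most 1. We apply a one-bit form of the vector randomizer of [9]. The user receives a fresh standard Gaussian vector $g$ and sends $y\in\{\pm1\}$ with mean $\tanh(\epsilon/2)\|u\|\operatorname{sign}\langle g,u\rangle$. This is $\epsilon$-LDP.

The vector $\sqrt{\pi/2}\coth(\epsilon/2)\,yg$ has mean $u$ and second moment $\frac\pi2\coth^2(\epsilon/2)\,\mathrm{Id}$. The average $\hat u$ of these vectors therefore has covariance at most $O(\sigma^2)\,\mathrm{Id}$.

**Step 4: Answering queries.** The canonical boxes of a query are the products of the canonical nodes of its sides, with the root used for an unconstrained attribute. Sum $\hat u_V/\sqrt{\alpha_V}$ over the canonical boxes retained in Step 2.

### 4.2 Error Analysis

**Theorem 4.1.** *Fix $m$ and the random box workload. For every finite domain, every $N$, every $\epsilon\le1$ and every joint distribution $P$, the two-round $\epsilon$-LDP protocol $\mathcal A$ above satisfies*

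$$\mathrm{MSE}(\mathcal A,P)\ \lesssim\ R(P)+\sigma^2\ \asymp\ \sigma^2\Phi(P)^2,$$

*with constants depending only on $m$.*

The proof is in Appendix C. Queries involve boxes of every aspect ratio, yet the heavy *cubes* alone determine the rate.

## 5 Analytical Evaluation

We evaluate the formulas on examples. We report no experiments, and our constants are large and unoptimized.

**Impact of sparsity.** Suppose $P$ has at most $k$ support points. In one dimension, Lemma B.1(iv) gives error $O(\sigma^2\log^2(2k)+\Delta)$ for every workload. For random boxes, a term of (3) with $\max r=s$ has $H_r\le\min(1,\sqrt{k2^{-\ell_s}})$, so the error is $O(\sigma^2\log^{2m}(2k))$. For arbitrary $P$, both bounds hold with $k=\lceil1/\sigma\rceil$. The domain size does not appear.

**Impact of attribute correlation.** Let $\sigma$ be small, and take a regular grid with $d\ge1/\sigma$ values per attribute, where $d$ is a power of two. For the uniform distribution, $\Omega_s$ is the whole cube while $G_s\le1/(2\sigma)$ and is empty afterwards. Hence $R\asymp\sigma^2\log^{2m}(1/\sigma)$.

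For the uniform distribution on the diagonal, $\Omega_s$ is nonempty exactly while $2^{\ell_s}\le1/(2\sigma)$. A term with $r_1=\max r$ has $H_r\le\prod_{i>1}2^{-\ell_{r_i}/2}$, with equality in these stages for $\nu=P$. Hence $R\asymp\sigma^2\log^2(1/\sigma)$. The two distributions have the same marginals, so marginals do not determine the optimal error.

**Impact of interaction.** In a one-round protocol, all randomizers are fixed in advance, possibly using public coins.

**Theorem 5.1.** *Take the random box workload with $m=1$ and $\epsilon\le1$. Let $\sigma$ be sufficiently small. Let the domain be $\{0,1/d,\dots,(d-1)/d\}$, where $d$ is a power of two that is sufficiently large in terms of $\sigma$. For every one-round $\epsilon$-LDP protocol $\mathcal A$, some distribution $Q$ satisfies*

$$\mathrm{MSE}(\mathcal A,Q)\gtrsim\log\log(1/\sigma)\,\big(R(Q)+\Delta\big).$$

The proof is in Appendix D.

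## 6 Related Work

**Range queries under LDP.** Pruning by noisy frequency appears in AHEAD [8] and, in the central model, in PrivTree [25]. We take allocation along paths from [21, 22], and the two-phase design from [21]. Aamand et al. [1] obtain tight worst-case bounds for a single quantile. Afzali, Ashtiani and Sabato [2] learn piecewise polynomial densities in total variation, using a worst-case range oracle.

**Workload and instance optimality.** The general results of [6, 11, 17] adapt to a workload of linear queries, for worst-case data or for unbiased mechanisms. DAWA [15] adapts to both data and workload in the central model, without a matching lower bound. Duchi and Ruan [10] study local minimax parameter estimation under LDP. Feldman et al. [12] obtain instance optimality, within polylogarithmic factors, for Wasserstein estimation in the central model. We know of no earlier published constant-factor guarantee for range queries that holds at every distribution.

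**Techniques.** Appendix A adapts the van Trees method [13] and the Fisher information bounds of [3], which [16] also uses with Fourier perturbations. Bounding singular values through adaptive partitions goes back to Birman and Solomyak [5]. Nested square-root functionals and doubly exponential scales occur in Paszkiewicz's characterization of convergent orthogonal series [18], which follows work of Tandori [20]. Our division into balanced and unbalanced nodes is modeled on Bednorz's treatment of that problem [4]. None of the theorems on orthogonal series is used here.

## 7 Conclusion

Up to a constant factor and the error of one counting query, the local minimax error of range queries can be read from a dyadic tree pruned at the noise level, and two rounds attain it. We proved this for all one-dimensional workloads, and for random boxes in fixed dimension with $\epsilon\le1$. Arbitrary multi-dimensional workloads, large $\epsilon$ in several dimensions, and practical constants remain open.

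## Appendix A: A Lower Bound for Interactive Protocols

**Lemma A.1.** *Let $A_1,\dots,A_K$ be disjoint sets with $P(A_j)\ge\sigma/\eta$, and put $P_j=P(\cdot\mid A_j)$. Let $(\nu_j)$ be a probability vector, and let $T:\mathbb R^K\to L^2(\mu)$ have columns $\sqrt{\nu_j}P_j$. For every workload and every $\epsilon>0$,*

$$\|T\|_1\le1+8\sqrt{R_\eta(P)}/\sigma .$$

*Proof.* Fix a protocol, and clip its answers to $[0,1]$. For $|\theta_j|\le\sigma/2$, let

$$Q_\theta=P+\sum_j\theta_j(P_j-P).$$

We have $|\sum_j\theta_jP_j|\le\eta P/2$ pointwise, and $|\sum_j\theta_j|\le K\sigma/2\le\eta/2$. So $Q_\theta$ lies in the neighborhood defining $R_\eta(P)$.

The prior density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$ has Fisher information $\pi^2/a^2$. Draw the $\theta_j$ independently from it, with $a=\sigma/2$.

Write $q_i(Q)=\sum_xq_i(Z,x)Q(x)$, so that the likelihood is $\prod_iq_i(Q_\theta)$. Let $\psi_j$ be the derivative in $\theta_j$ of the log joint density of $(\theta,Z)$. Let $\mathbf e=\hat P-Q_\theta$. Integration by parts gives

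$$\mathbb E[\psi_j\mathbf e]=P_j-P. \tag{4}$$

The likelihood contributes $\sum_iq_i(P_j-P)/q_i(Q_\theta)$ to $\psi_j$. Given $\theta$, these summands are centered and uncorrelated. Indeed, $\int\prod_iq_i(Q_i)\,dz$ equals the product of the total masses of any signed measures $Q_i$, and $P_j-P$ has mass zero.

For any distribution $Q'$, the variable $q_i(Q')/q_i(Q_\theta)-1$ is centered and lies in $[e^{-\epsilon}-1,e^\epsilon-1]$. Its variance is therefore at most $(1-e^{-\epsilon})(e^\epsilon-1)=4/(N\sigma^2)$. Each summand is a difference of two such variables. Adding the prior information gives

$$\mathbb E\psi_j^2\le(16+4\pi^2)/\sigma^2\le64/\sigma^2 .$$

By (4), $T$ is the sum of $\mathbb E[\mathbf e\,(\sqrt{\nu_j}\psi_j)_j^\top]$ and the rank-one operator with columns $\sqrt{\nu_j}P$, whose norm is at most 1. Convexity of the trace norm and Cauchy–Schwarz give

$$\|T\|_1\le1+\big(\mathbb E\|\mathbf e\|^2\big)^{1/2}\Big(\sum_j\nu_j\mathbb E\psi_j^2\Big)^{1/2}.$$

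The average risk $\mathbb E\|\mathbf e\|^2$ is at most the worst risk on the neighborhood. Take the infimum over protocols. ∎

## Appendix B: Error Analysis on 1-D QP-Tree

### B.1 Properties of Γ

Write $h_{\mathcal T}(y)=\sum_{v\in\mathcal T,\,v\ni y}\rho_v$.

**Lemma B.1.**

*(i) $\Gamma$ is monotone and subadditive. If the sets $\mathcal T_i$ lie inside pairwise disjoint nodes, then $\Gamma(\bigcup_i\mathcal T_i)^2\le\sum_i\Gamma(\mathcal T_i)^2$.*

*(ii) $2\int h_{\mathcal T}^2\le\Gamma(\mathcal T)^2$.*

*(iii) If $\mathcal T$ lies inside $u$ and $h_{\mathcal T}\le M$, then $\Gamma(\mathcal T)^2\le2|u|M^2$.*

*(iv) If $\mathcal T$ lies inside $u$ and has at most $M\ge1$ nodes of each depth, then $\Gamma(\mathcal T)\lesssim\sqrt{|u|}(1+\log M)$.*

*(v) For $M\ge1$, $\Gamma_{\tau/M}(P)\le\Gamma_\tau(P)+O(1+\log M)$.*

*Proof.* Part (i) follows from the definition and Cauchy–Schwarz.

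For (ii), it suffices to treat finite $\mathcal T$. Take $\nu$ with density $h_{\mathcal T}^2/\|h_{\mathcal T}\|_2^2$. Then $\sqrt{|v|\nu(v)}\ge\int_vh_{\mathcal T}/\|h_{\mathcal T}\|_2$. Multiply by $\sqrt2\rho_v$ and sum over $v$.

For (iii), Cauchy–Schwarz gives

$$\Big(\sum_v\rho_v\sqrt{2|v|\nu(v)}\Big)^2\le2\Big(\sum_v\rho_v|v|\Big)\Big(\sum_v\rho_v\nu(v)\Big)\le2|u|M^2 .$$

For (iv), the nodes $k$ levels below $u$ contribute at most $\sqrt{2|u|\min(1,M2^{-k})}$. Sum over $k$.

For (v), each node of $\mathcal H_{\tau/M}\setminus\mathcal H_\tau$ lies in a maximal node $u$ with $P(u)<\tau$. Such a node $u$ contains at most $M$ of them at each depth. Apply (iv) and (i). ∎

### B.2 Proof of Theorem 3.1(a)

The case $\Delta>1/64$ is trivial. By (v) with $\tau=2$, we have $\Gamma_{1/N}(P)\lesssim\log(2N)$. So the bound for $\sigma=1/N$ is $O(1/N)$, which covers the case in which $\epsilon$ was lowered. Assume now that $\sigma\ge1/N$.

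Call a node *heavy* if it lies in $\mathcal H=\mathcal H_\sigma$, and *light* otherwise. Write $\Gamma_\sigma=\Gamma_\sigma(P)$. By (ii),

$$\int(1+h_{\mathcal H})^2\lesssim\Gamma_\sigma^2. \tag{5}$$

**Opening a light checkpoint.** Consider a light checkpoint of rank $k\ge1$. One report has variance at most $3N\sigma^2$ and range at most $3N\sigma$. Opening requires a deviation of at least $2^k\sigma$. By Bernstein's inequality, this has probability at most $\delta_k=\exp(-2^k/(40k^2))$. Set $\delta_0=1$. Then $\sum_k2^k\sqrt{\delta_k}=O(1)$.

The heavy checkpoints containing a point $y$ have distinct ranks $k$, each with $2^k\le1+h_{\mathcal H}(y)$. Together with (5), this gives

$$\sum_{\text{checkpoints }u}4^{\operatorname{rank}(u)}|u|\Pr[u\text{ is open}]\lesssim\Gamma_\sigma^2. \tag{6}$$

**Cost of the learned tree.** Along a path within a rank-$k$ block, the $\rho_v$ sum to at most $2^{k+1}$. By (i), (iii) and Minkowski's inequality, the blocks of open light checkpoints have total $\Gamma$ at most $\sum_k\sqrt{8\cdot4^k\delta_k}=O(1)$ in root mean square.

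Now consider the blocks of heavy checkpoints. Their heavy nodes contribute at most $\Gamma(\mathcal H)$. Each of their light nodes lies in a maximal light node $x$ with a heavy parent. There is no heavy checkpoint inside $x$. So the nodes in question inside $x$ all belong to one block, whose rank $k$ is that of the parent of $x$.

For $y\in x$ we have $2^{k+1}\le2(1+h_{\mathcal H}(y))$. By (i) and (iii), these light nodes together have $\Gamma^2\le8\int(1+h_{\mathcal H})^2$. Using (5), we conclude that

$$\mathbb E\,\Gamma(\hat{\mathcal T})^2\lesssim\Gamma_\sigma^2. \tag{7}$$

**Noise and sampling error.** Condition on the first round. Canonical nodes are disjoint, so their estimates have nonpositive covariances. By (2), the variance averaged over $\tilde I$ is at most

$$\sum_vw_v\frac{N\sigma^2+2P(v)}{n_v}\le16\sigma^2\Gamma(\hat{\mathcal T})^2+\frac{64}N\sum_v\sqrt{|v|}\,P(v).$$

The last sum is at most $\sum_{j\ge1}2^{-j/2}$. By (7), the expected variance is $O(\sigma^2\Gamma_\sigma^2+1/N)$.

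**Pruning error.** The leaves of $\hat{\mathcal T}$ partition $[0,1)$. A query misses mass only in the leaves containing its two endpoints. Its mean squared bias is therefore at most $4\sum_{\text{leaves }u}|u|P(u)^2$. Leaves of depth $L$ contribute at most $4\cdot2^{-L}\le4\Delta$.

Any other leaf $u$ is a checkpoint, of some rank $k\ge1$, whose predecessor is open and whose estimate is at most $2^{k+1}\sigma$. These two events depend on different users, so they are independent. Moreover,

$$P(u)^2\Pr[\text{estimate}\le2^{k+1}\sigma]\lesssim4^k\sigma^2+k^2P(u)/N .$$

This is immediate if $P(u)\le2^{k+2}\sigma$, and follows from Chebyshev's inequality otherwise.

The rank-$k$ checkpoints inside a given predecessor are disjoint. So the first term contributes $O(\sigma^2\Gamma_\sigma^2)$ in total, by (6). Since $|u|\le2^{-k}$, the second contributes $O(\sum_kk^22^{-k}/N)=O(1/N)$. This proves (a). ∎

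### B.3 Decomposing a Range Operator

**Lemma B.2.** *Let $T:L^2[0,1]\to L^2(\mu)$ be a finite-rank integral operator with kernel in $[0,1]$. Suppose that for each query the kernel is a step function with at most four jumps. Then there are countably many intervals $A$ and vectors $g_A$ such that*

$$Tf=\sum_Ag_A\int_Af\quad\text{whenever }\int f=0,\qquad\text{and}\qquad\sum_A\|g_A\|\sqrt{|A|}\le80\|T\|_1 .$$

*Proof.* If $f$ has mean zero and is supported in an open interval, then $(Tf)(I)=0$ unless the kernel of $I$ jumps in that interval. So for mean-zero functions $f_i$ supported in disjoint intervals,

$$\Big\|\sum_iTf_i\Big\|^2\le4\sum_i\|Tf_i\|^2. \tag{8}$$

Let $\Lambda(U)$ be the norm of $T$ on mean-zero functions supported in the interval $U$. It is monotone in $U$, continuous in the endpoints, and at most $\sqrt{|U|}$. For $t>0$, cut $[0,1]$ greedily from the left into maximal intervals with $\Lambda\le t$. Let $\kappa=\kappa(t)$ be the number of cuts.

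The first $\kappa$ intervals have $\Lambda=t$. Choose on each a mean-zero unit function $f_i$ with $\|Tf_i\|=t$. The Gram matrix of the vectors $Tf_i/t$ has trace $\kappa$, and by (8) its norm is at most 4. So at least $\kappa/7$ of its eigenvalues are at least $1/2$. Since the $f_i$ are orthonormal,

$$\kappa(t)\le7\,\#\{i:\varsigma_i(T)\ge t/\sqrt2\}. \tag{9}$$

Let $t_j=2^{-j}\varsigma_1(T)$. Let $\mathcal P_j$ be the partition formed by all the cuts for $t_1,\dots,t_j$, with $\mathcal P_0=\{[0,1]\}$. Let $\Pi_j$ average over its cells. Each cell has $\Lambda\le t_j$, so (8) gives $\|T(\mathrm{Id}-\Pi_j)\|\le2t_j\to0$. Hence $Tf=\sum_jT(\Pi_{j+1}-\Pi_j)f$ for mean-zero $f$.

For $A\in\mathcal P_{j+1}$ contained in $A'\in\mathcal P_j$, put

$$g_A=T\big(\mathbf 1_A/|A|-\mathbf 1_{A'}/|A'|\big).$$

Then $T(\Pi_{j+1}-\Pi_j)f=\sum_{A\in\mathcal P_{j+1}}g_A\int_Af$, and $\|g_A\|\le t_j/\sqrt{|A|}$. At most $2\kappa(t_{j+1})$ cells have $A\ne A'$. By (9),

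$$\sum_A\|g_A\|\sqrt{|A|}\le14\sum_i\ \sum_{j:\,t_j\le2\sqrt2\varsigma_i(T)}t_j\le56\sqrt2\,\|T\|_1. \qquad ∎$$

### B.4 Proof of Theorem 3.1(b)

Let $\mathcal T$ be a finite rooted subtree of $\mathcal H_{\sigma/\eta}$, and let $\nu$ be a probability measure. We bound $\sum_{v\in\mathcal T}\sqrt{w_v\nu(v)}$.

Move the mass at each point to a leaf below the smallest node of $\mathcal T$ containing it. This does not decrease $\nu(v)$ for any $v\in\mathcal T$. So we may assume that the leaves $A_1,\dots,A_K$, listed from left to right, have weights $\nu_j$ summing to 1. Let $P_j$ be $P$ conditioned on the values placed in $A_j$.

Divide $[0,1]$ into consecutive intervals $Y_j$ of lengths $\nu_j$. For $v\in\mathcal T$, let $Y_v$ be the union of the intervals of its leaves, so that $|Y_v|=\nu(v)$. Define $Tf=\sum_jP_j\int_{Y_j}f$. This operator has the same nonzero singular values as the one in Lemma A.1. A range partly covers at most two leaves, so Lemma B.2 applies.

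Call $J\in\mathcal T$ *balanced* if $\nu(J)>0$ and it has two children in $\mathcal T$, each of weight at least $\nu(J)/10$.

**Children of unbalanced nodes.** Put $\varphi(v)=\sqrt{|v|\nu(v)}$. The *drop* at $J$ is $\varphi(J)$ minus the sum of $\varphi$ over its children in $\mathcal T$. By Cauchy–Schwarz all drops are nonnegative, and they sum to $\varphi(\text{root})=1$.

At an unbalanced node the drop is at least $\varphi(J)/10$, because $\sqrt{0.05}+\sqrt{0.45}<0.9$. Since $\sqrt{w_v\nu(v)}\le\sqrt2\varphi(v)$, the children of unbalanced nodes contribute at most $10\sqrt2$.

**A packing bound.** Let $3Y_J$ be the closed concentric triple of $Y_J$. For every point $y$ and every $a>0$,

$$\#\{J\text{ balanced}:\ a<\nu(J)\le2a,\ y\in3Y_J\}\le56. \tag{10}$$

Indeed, all these intervals $Y_J$ lie in $[y-4a,y+4a]$. A proper descendant of a balanced node has at most $0.9$ times its weight, and $0.9^7<1/2$. So almost every point lies in at most seven of the intervals. Comparing lengths gives (10).

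**Children of balanced nodes.** Let $v$ be the left child of a balanced node $J$. Let $Y'_v$ be the interval of length $\nu(v)$ immediately to the right of $Y_J$. For a right child, take the interval to the left instead.

If $Y'_v\not\subseteq[0,1]$, then $3Y_J$ contains 0 or 1. By (10) and $w_v\le1$, all such children together contribute $O(\sum_{i\ge0}2^{-i/2})=O(1)$. For each remaining child, set

$$f_v=(\mathbf 1_{Y_v}-\mathbf 1_{Y'_v})/\sqrt{\nu(v)} .$$

If the left child $v$ is canonical for $I$, then $\tilde I$ contains $v$ and ends inside $J$. The kernel of $I$ is then 1 on $Y_v$ and 0 on $Y'_v$, so $(Tf_v)(I)=\sqrt{\nu(v)}$. Right children are symmetric. Hence

$$\|Tf_v\|\ge\sqrt{w_v\nu(v)} .$$

For an interval $A$, the integral $\int_Af_v$ vanishes unless $3Y_J$ contains an endpoint of $A$. If $a<\nu(J)\le2a$, its absolute value is $O(\min(|A|/\sqrt a,\sqrt a))$. Summing over dyadic $a$ with (10) gives $\sum_v|\int_Af_v|\lesssim\sqrt{|A|}$. By Lemma B.2,

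$$\sum_v\|Tf_v\|\le\sum_A\|g_A\|\sum_v\Big|\int_Af_v\Big|\lesssim\|T\|_1 .$$

**Conclusion.** We have shown that $\sum_{v\in\mathcal T}\sqrt{w_v\nu(v)}\lesssim1+\|T\|_1$. Apply Lemma A.1 and take suprema over $\nu$ and $\mathcal T$. This gives

$$\Gamma_{\sigma/\eta}(P)\lesssim1+\sqrt{R_\eta(P)}/\sigma .$$

Lemma B.1(v) now yields (b).

It remains to bound $R(P)$ from above. If $Q\le3P/2$, then $\Gamma_\sigma(Q)\le\Gamma_{2\sigma/3}(P)\lesssim\Gamma_\sigma(P)$. Applying (a) to all such $Q$ gives $R(P)\lesssim\sigma^2\Gamma_\sigma(P)^2+\Delta$. This completes the proof of Theorem 3.1. ∎

## Appendix C: Error Analysis on Multi-Dimensional Queries

### C.1 The Upper Bound

We prove that $\mathrm{MSE}(\mathcal A,Q)\lesssim\sigma^2\Phi(P)^2$ for every distribution $Q\le3P/2$. This bounds both $\mathrm{MSE}(\mathcal A,P)$ and $R(P)$. We may assume $\Delta\le1/64$. Each stage-$s$ estimate then has variance $O(s^2\sigma^2)$.

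**Cost of the learned sets.** Let $\hat\Phi$ be (3) with $\hat\Omega_s$ in place of $\Omega_s$, where $\hat\Omega_s=\emptyset$ for $s>S$. A stage-$s$ cube outside $\Omega_s$ has $Q$-mass below $3\sigma$. By Chebyshev's inequality and a union bound,

$$\Pr[\hat\Omega_s\not\subseteq\Omega_s]\lesssim s^2/G_s .$$

Since $H_r\le1$, the terms with $\max r=s$ total $O(B^{ms})$. Minkowski's inequality gives

$$(\mathbb E\hat\Phi^2)^{1/2}\le\Phi(P)+O\Big(\sum_sB^{ms}s/\sqrt{G_s}\Big)\lesssim\Phi(P).$$

**Noise and sampling error.** A box $V$ is canonical with probability at most $|V|$. Given the first round, the mean variance is therefore $O(\sigma^2\sum_V|V|/\alpha_V)$.

Put $\gamma=\max_\nu\sum_V\sqrt{|V|\nu(V^*)}$. Only the masses of the finest cells matter, so $\nu$ ranges over a simplex. The minimax theorem [19] gives

$$\inf_{\alpha>0}\max_\nu\sum_V\big(|V|/\alpha_V+\alpha_V\nu(V^*)\big)=2\gamma .$$

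Two positive numbers with sum $2\gamma$ have product at most $\gamma^2$. Rescaling $\alpha$ therefore shows that the minimum in Step 2 is at most $\gamma^2$.

Given a vector of depths $(j_1,\dots,j_m)$, let $r_i\ge0$ be least with $j_i\le\ell_{r_i+2}$. The boxes with these depths refine grid $r$ and have $s(V)=\max r$. By Cauchy–Schwarz, they contribute at most $H_r(\nu|_{\hat\Omega_{\max r}})$ to the sum defining $\gamma$. Each $r$ arises from $O(B^{|r|})$ depth vectors. So $\gamma\lesssim\hat\Phi$, and the expected variance is $O(\sigma^2\Phi(P)^2)$.

**Pruning error.** The *height* of a point $x$ is the largest $t$ with $x\in\hat\Omega_t$. A query never counts a point outside its box. It misses a point of height $t$ only if some endpoint falls in the depth-$\ell_{t+2}$ node of the corresponding coordinate of $x$. This has probability at most $m2^{-\ell_{t+2}}$.

Let $p_t$ be the $Q$-mass of the points of height $t$. By the triangle inequality, the bias has $L^2(\mu)$ norm at most

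$$\sqrt m\sum_{t\le S}p_t\,2^{-\ell_{t+2}/2}.$$

The term $t=S$ is $O(\sigma)$. For $t<S$, the points of height $t$ lie in stage-$(t+1)$ cubes whose estimates are at most $G_{t+1}\sigma$. The mass of each such cube is at most this threshold plus the absolute error of its estimate. Hence $(\mathbb Ep_t^2)^{1/2}\lesssim G_{t+1}^2\sigma$. Since $2^{-\ell_{t+2}/2}=G_{t+1}^{-4}$, the bias is $O(\sigma)$ in root mean square. ∎

### C.2 Fourier Coordinates

Write $\mathrm{ex}(y)=e^{2\pi \mathrm iy}$. Put $\bar k=k$ for integers $k\ne0$, and $\bar0=1$.

For $m=1$, an element $F\in L^2(\mu)$ consists of a value $F(*)$ at the unconstrained query and values $F(\xi,\xi')$ for $\xi<\xi'$. Extend the latter antisymmetrically, and define

$$(\mathcal FF)_0=F(*),\qquad(\mathcal FF)_k=\frac{F(*)}k-2\pi\mathrm i\iint F(\xi,\xi')\,\mathrm{ex}(k\xi')\,d\xi\,d\xi'\quad(k\ne0).$$

By Parseval's identity, $\mathcal F$ is a bounded map into $\ell^2(\mathbb Z)$. A point mass at $x$ has $F(*)=1$ and $F(\xi,\xi')=\mathbf 1\{x<\xi'\}-\mathbf 1\{x<\xi\}$. This gives $(\mathcal FF)_k=\mathrm{ex}(kx)/\bar k$.

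For general $m$, the workload is a product measure. The tensor power of $\mathcal F$ is therefore bounded, and it sends a distribution $Q$ to the vector with entries $\int\mathrm{ex}(k\cdot x)\,dQ\big/\prod_i\bar k_i$.

### C.3 The Lower Bound

Put $K_s=2^{B^s}$, so that $2^{\ell_s}=K_s^{2m+2}$ for $s\ge1$. In the next lemma, $B$, $\ell_s$ and $K_s$ stay fixed while the dimension varies.

**Lemma C.1.** *Let $0\le m'\le m$ and $S\ge1$. Take finitely many weights $\nu_j\ge0$, heights $t_j\in\{0,\dots,S\}$ and distributions $P_j$ on $[0,1)^{m'}$, where $P_j$ is supported in one stage-$t_j$ cube. Put $\nu^s=\sum_{t_j\ge s}\nu_jP_j$, and define*

$$M_{k,j}=\frac{\sqrt{\nu_j}}{\prod_i\bar k_i}\int\mathrm{ex}(k\cdot x)\,dP_j,\qquad k\in\mathbb Z^{m'},\ \|k\|_\infty\le K_S .$$

*Then*

$$\sum_{r\in\{0,\dots,S\}^{m'}}B^{|r|}H_r(\nu^{\max r})\lesssim\|M\|_1 .$$

*Proof.* We use induction on $m'$. Write $|\nu|=\sum_j\nu_j$. The row $k=0$ shows that $\|M\|_1\ge\sqrt{|\nu|}$. This handles the term $r=0$, which is the only term when $m'=0$. By symmetry among the coordinates, it suffices to bound the terms with $r_1=\max r=s\ge1$.

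*Separating the stages.* Let $M_s$ be the submatrix with columns $t_j\ge s$ and rows

$$\sqrt{K_s}<k_1\le K_s,\qquad\|k\|_\infty\le K_s .$$

It has at most $n_s=(3K_s)^m$ rows, and its Frobenius norm is $O(K_s^{-1/4}\sqrt{|\nu|})$. Put $n_0=0$. Since $B=8m$, we have $n_{s-1}\lesssim K_s^{1/8}$. A submatrix satisfies $\varsigma_i(M_s)\le\varsigma_i(M)$ for all $i$ [14]. Therefore

$$\|M_s\|_1\le O\big(K_s^{-1/8}\sqrt{|\nu|}\big)+\sum_{n_{s-1}<i\le n_s}\varsigma_i(M).$$

Summing over $s$ gives $\sum_s\|M_s\|_1\lesssim\|M\|_1$.

*Rounding.* Obtain $M'_s$ from $M_s$ by replacing each $P_j$ with a point mass at the lower corner of its stage-$s$ cube. This leaves $H_r(\nu^s)$ unchanged whenever $\max r\le s$. Each row changes by at most $2\pi mK_s2^{-\ell_s}\sqrt{|\nu|}$ in norm. So the trace norm changes by $O(K_s^{-1}\sqrt{|\nu|})$, and

$$\sum_s\|M'_s\|_1\lesssim\|M\|_1. \tag{11}$$

*Removing one coordinate.* Let $W=2^{\ell_s}$, and group the rounded points by their first coordinate $a/W$. Let $M^a$ be the matrix of the lemma for the other $m'-1$ coordinates of group $a$, with $S=s$ and all heights equal to $s$. The block of $M'_s$ indexed by $(k_1,a)$ is $\mathrm{ex}(k_1a/W)M^a/k_1$.

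Choose contractions $U^a$ with $\operatorname{tr}(M^aU^a)=\|M^a\|_1$. Let $U$ be the matrix whose $(a,k_1)$ block is $W^{-1/2}\mathrm{ex}(-k_1a/W)U^a$. The frequencies $k_1$ are distinct modulo $W$. So $U$ is a Fourier isometry followed by a block-diagonal contraction, and is itself a contraction. Consequently,

$$\|M'_s\|_1\ge\operatorname{tr}(M'_sU)=\Big(\sum_{\sqrt{K_s}<k_1\le K_s}\frac1{k_1}\Big)\sum_aW^{-1/2}\|M^a\|_1 .$$

The harmonic sum is $\Omega(B^s)$. Apply the induction hypothesis to each $M^a$, and note that $1/W$ is the first side length of grid $(s,r')$. We obtain

$$\|M'_s\|_1\gtrsim\sum_{r'\in\{0,\dots,s\}^{m'-1}}B^{s+|r'|}H_{(s,r')}(\nu^s).$$

Sum over $s$ and use (11). ∎

*Proof of Theorem 4.1.* By Section C.1, it remains to show that $\Phi(P)\lesssim1+\sqrt{R(P)}/\sigma$. If $\Omega_1$ is empty, then $\Phi(P)=1$ and we are done.

Otherwise, truncate (3) to $\max r\le S$ for an arbitrary $S\ge1$. The cubes of stage at most $S$ and mass at least $2\sigma$ form a finite tree. Let $A_j$ be its leaves, let $t_j$ be their stages, and put $P_j=P(\cdot\mid A_j)$.

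Move the $\nu$-mass at each point to a leaf below the smallest cube of this tree containing it. No term of the truncated sum decreases, because a cell of grid $r$ is a union of cubes of stage $\max r$. We may therefore take $\nu=\sum_j\nu_jP_j$, and then $\nu|_{\Omega_s}=\nu^s$ for $s\le S$.

Lemma C.1 bounds the truncated sum by $O(\|M\|_1)$. By Section C.2, $M$ is the operator $T$ of Lemma A.1 followed by a bounded map. Lemma A.1 with $\eta=1/2$ gives $\|M\|_1\lesssim1+\sqrt{R(P)}/\sigma$. Take suprema over $\nu$ and $S$. ∎

## Appendix D: Error Analysis on One-Round Protocols

*Proof of Theorem 5.1.* Here $m=1$, so $2^{\ell_s}=K_s^4$. Put $p_s=2\sigma2^{\ell_s}$, and let $S$ be the largest integer with $p_S\le1$. Then $S\asymp\log\log(1/\sigma)$. Take $d\ge2^{\ell_{S+1}}$.

Let $U$ be the uniform distribution on the domain, let $\delta_0$ be the point mass at 0, and put $\chi_k=\cos(2\pi kx)\,U$. The bands $F_s=\{k:\sqrt{K_s}<k\le K_s\}$ are disjoint. For each $1\le s\le S$, consider the distributions

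$$Q_\theta=(1-p_s)\delta_0+p_sU+\sum_{k\in F_s}\theta_k\chi_k,\qquad|\theta_k|\le\frac{p_s}{2K_s}.$$

At stages beyond $s$, only the cube containing 0 can have $Q_\theta$-mass at least $2\sigma$. Thus

$$\Phi(Q_\theta)\le\sum_{r\le s}B^r+\sum_{r>s}B^r2^{-\ell_r/2}\lesssim B^s .$$

Theorem 4.1 gives $R(Q_\theta)+\Delta\lesssim\sigma^2B^{2s}$.

Give the $\theta_k$ independent cosine-squared priors, and define $\psi_k$ and $\mathbf e$ as in Lemma A.1. Then $\mathbb E[\psi_k\mathbf e]=\chi_k$ and $(\mathcal F\chi_k)_k=1/(2k)$. Put $J_s=\sum_{k\in F_s}\mathbb E\psi_k^2$. Cauchy–Schwarz gives

$$B^s\lesssim\sum_{k\in F_s}\frac1{2k}=\mathbb E\sum_{k\in F_s}\psi_k(\mathcal F\mathbf e)_k\lesssim\sqrt{J_s\,\mathbb E\|\mathbf e\|^2}. \tag{12}$$

The prior contributes $O(K_s^3/p_s^2)=O(\sigma^{-2}K_s^{-5})$ to $J_s$.

Given the public coins, user $i$ has a fixed channel with density $q_i(z_i,x)$. Its information about $\theta_k$ is

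$$\int\frac{q_i(\chi_k)^2}{q_i(Q_\theta)}\,dz_i\le e^\epsilon\int\frac{q_i(\chi_k)^2}{q_i(U)}\,dz_i .$$

The right side does not depend on $Q_\theta$. By Bessel's inequality, applied to all bands together, $\sum_kq_i(\chi_k)^2\le(e^\epsilon-1)^2q_i(U)^2$. Summing over users and adding the prior terms gives $\sum_{s\le S}J_s\lesssim\sigma^{-2}$.

Some $s$ therefore has $J_s\lesssim\sigma^{-2}/S$. By (12), some $\theta$ in that family satisfies

$$\mathrm{MSE}(\mathcal A,Q_\theta)\gtrsim S\sigma^2B^{2s}\gtrsim S\,\big(R(Q_\theta)+\Delta\big). \qquad ∎$$
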